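# A tight lower bound for scenario decomposition of 0-1 stochastic programs with normal costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of single-scenario subproblems needed to solve a sample average 0-1 stochastic program whose costs are jointly normal with a nonsingular covariance matrix. We prove a lower bound for every exact method that sees the scenarios only through the solutions and values of such subproblems, whatever multipliers, nonlinear penalties, cuts or branching it uses. A lazy variant of Ahmed's algorithm, with no multipliers, is within a factor $O(\kappa\ln 2\kappa)$ of the best such method in expectation, where $\kappa$ is the largest eigenvalue of the correlation matrix. This factor is of the best possible order, and it is an absolute constant when the covariance matrix is strictly diagonally dominant.

## 1 Introduction

We study sample average problems with binary decisions,

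$$v^*=\min\Big\{\frac1N\sum_{i=1}^N f_i(x):\ x\in X\subseteq\{0,1\}^n\Big\},\tag{1}$$

where $X\ne\emptyset$ and $f_i(x)=f(x,\xi^i)$ is the cost of $x$ in the $i$-th of $N$ iid scenarios. Scenario decomposition methods approach (1) through subproblems

$$\min\{f_i(x)+\pi(x):\ x\in X\},\tag{2}$$

where the penalty $\pi:X\to\mathbb R\cup\{+\infty\}$ is finite somewhere. A linear $\pi$ represents Lagrange multipliers. Infinite values represent branching, cuts, or the evaluation of a single solution.

A *call* specifies $i$ and $\pi$, and returns the lexicographically first minimizer $x$ of (2) together with $f_i(x)$. A *method* is a measurable, possibly randomized, rule that chooses each call from the earlier answers. It may know the distribution of the costs and compute without limit, but it has no other access to the sample. It is *exact* if, with probability one, it stops and reports $v^*$ and an optimal solution.

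Carøe and Schultz [3] combine linear penalties with branching, and progressive hedging [13] adds proximal terms. Ahmed [1] proposed a simpler scheme. Each iteration solves the $N$ subproblems, evaluates their solutions in all scenarios, and cuts these solutions off from all subproblems. The scheme stops when the average subproblem value reaches the best value found. Ahmed proved finite termination. He also analyzed the chance that a scenario solution is optimal when the costs are jointly normal with a nonnegative, strictly diagonally dominant covariance matrix. His experiments used zero multipliers, because updating them had helped little. Ryan et al. [12] refined the implementation. Cifuentes et al. [6] and Zhang and Jiang [14] showed that nonlinear penalties eliminate the duality gap. Dey et al. [8] gave a quasi-polynomial upper bound on the tree size of dual decomposition for a class of random packing programs.

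The closest lower bounds that we know come from other fields. With zero multipliers, Ahmed's scheme is essentially the threshold algorithm for merging ranked lists. Fagin [9] proved a lower bound for independent lists, and Fagin et al. [10] proved that the threshold algorithm is instance optimal in several settings, with a ratio that grows with the number of lists. Their competing algorithms can only read a list in order or look up an entry. Calls of the form (2) resemble demand queries in auctions, for which Nisan and Segal [11] obtained exponential lower bounds on specially constructed instances. These results do not say how much penalties can save for a given distribution of scenarios.

In this paper we answer this question for normal costs. Throughout, the vectors $(f_i(x))_{x\in X}$ are iid $N(\mu,\Sigma)$ with $\Sigma$ positive definite. Let $\sigma_x^2=\Sigma_{xx}$, let $\kappa\ge1$ be the largest eigenvalue of the correlation matrix, and let $\Phi$ be the standard normal cdf. Define

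$$R(t)=\sum_{x\in X}\Phi\Big(\frac{t-\mu_x}{\sigma_x}\Big),\qquad \rho=\mathbb E[R(v^*)].$$

Thus $\rho$ is the expected number of solutions that cost at most $v^*$ in a fresh scenario. We prove that the number $T$ of calls made by any exact method satisfies

$$\mathbb E[T]\ \ge\ \max\Big\{N,\ \frac{N\rho}{192\,\kappa\ln(23\kappa)}\Big\},\tag{3}$$

while a lazy variant of Ahmed's scheme makes at most $33N(\rho+\kappa)$ calls in expectation.

If $\Sigma$ is strictly diagonally dominant, then $\kappa<2$, by Gershgorin's theorem applied to $\operatorname{diag}(\Sigma)^{-1}\Sigma$. So for *every* distribution in the normal model of [1], and every $N$, the optimal expected number of calls is $\Theta(N(1+\rho))$ with absolute constants, and this order is attained without multipliers.

Section 2 describes and analyzes the lazy algorithm, and Section 3 proves (3). Section 4 gives three examples. They show that enumeration can be optimal in order even when a scenario solution solves (1), that laziness can save a factor of order $N$, and that the dependence on $\kappa$ in (3) is sharp.

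## 2 A Lazy Scenario Decomposition Algorithm

Algorithm 1 differs from the scheme of [1] in two ways. Each scenario has its own set $S_i$ of excluded solutions, and a candidate is evaluated one scenario at a time, only while it determines the lower bound. Postponing evaluations in best-first order is an idea from ranked retrieval [2, 4].

The set $K(x)$ contains the scenarios in which the cost of $x$ has been recorded. When it is nonempty, $a(x)$ denotes the average of these costs. Empty sets need not be stored, and the algorithm uses neither $\mu$ nor $\Sigma$.

**Algorithm 1** Lazy Scenario Decomposition

```
 1: K(x) ← ∅ for all x, and S_i ← ∅ for all i
 2: for each i, solve min{f_i(x) : x ∈ X}, with value v_i and solution x^i
 3: loop
 4:   LB ← the smallest of all v_i and all a(x) with K(x) ≠ ∅
 5:   if LB = a(x) for some x then
 6:     if K(x) = {1,...,N} then return x and LB
 7:     evaluate f_j(x) for the smallest j ∉ K(x), and add j to K(x)
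 8:   else
 9:     choose i with v_i = LB, add i to K(x^i), and add x^i to S_i
10:     solve min{f_i(x) : x ∈ X \ S_i}, and update v_i and x^i
        (set v_i ← +∞ if S_i = X)
11:   end if
12: end loop
```

Both the upper and the lower bound use the following form of the Brascamp–Lieb inequality.

**Lemma 1** (Chen, Dafnis and Paouris [5, Theorem 1(i)]) *Let $Y_1,\dots,Y_m$ be centered jointly normal random vectors with covariance matrix $C=(C_{jk})$, and let $p_j\ge1$. If $C\preceq\operatorname{diag}(p_1C_{11},\dots,p_mC_{mm})$, then for all nonnegative measurable functions $h_j$,*

$$\mathbb E\prod_j h_j(Y_j)\le\prod_j\big(\mathbb E[h_j(Y_j)^{p_j}]\big)^{1/p_j}.$$

**Proposition 1** *Algorithm 1 is exact. In the normal model it makes at most $33N(\rho+\kappa)$ calls in expectation, and the scheme of [1] with zero multipliers performs at most $3\rho+\kappa(5+\ln N)$ iterations in expectation.*

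Proof: If $i\notin K(x)$, then $x\notin S_i$, so $f_i(x)\ge v_i\ge LB$. The recorded costs of $x$ also average at least $LB$. Hence $LB\le v^*$ at all times, and line 6 returns an optimal solution. Every other pass enlarges some $S_i$ or $K(x)$, so there are at most $2N|X|$ such passes.

Charge the call in line 7 to $x$, and the call in line 10 to the solution just excluded. For fixed $t$ and $x$, put

$$L=\{i:f_i(x)\le t\},\qquad D=\sum_i(t-f_i(x))_+/\sigma_x.$$

Suppose $v^*\le t$. Then line 10 is charged to $x$ at most $|L|$ times. If $L=\emptyset$, then $K(x)$ stays empty and nothing is charged to $x$. When line 7 evaluates $f_j(x)$, we have $\{1,\dots,j-1\}\subseteq K(x)$ and $a(x)\le t$. Therefore

$$|\{i<j:\ f_i(x)\ge t+\sigma_x\}|\le D.\tag{4}$$

Define $g_x(t)=0$ if $L=\emptyset$. Otherwise let $g_x(t)$ be $|L|$ plus the number of $j\le N$ satisfying (4). Then $g_x(t)\in[0,2N]$ depends only on the costs of $x$. Whenever $v^*\le t$, the total number of calls is at most $N+G(t)$, where $G(t)=\sum_xg_x(t)$.

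Let $z=(t-\mu_x)/\sigma_x$. We claim that $\mathbb E[g_x(t)]\le16N\Phi(z)$. This is immediate for $z\ge0$, so let $z<0$. We have $\mathbb E|L|=N\Phi(z)$. Also $\mathbb E[D]\le N\Phi(z)$, because the mean overshoot of a standard normal variable beyond a nonnegative level is less than one. Given $L$ and the costs of $x$ on $L$, its other costs are independent, and each is at least $t+\sigma_x$ with probability at least $\Phi(-1)>1/7$. So the conditional expected number of $j\notin L$ satisfying (4) is at most $7(D+1)$. Thus

$$\mathbb E[g_x(t)]\le\mathbb E\big[2|L|+7(D+|L|)\big]\le16N\Phi(z).$$

Apply Lemma 1 to the standardized vectors $(f_i(x))_{i\le N}$, $x\in X$, with all exponents equal to $\kappa$. Since $e^y\le1+(e-1)y$ on $[0,1]$ and $8(e-1)<14$, we get

$$\mathbb E\exp\Big(\frac{G(t)}{2N\kappa}\Big)\le\exp\Big(\frac{14R(t)}{\kappa}\Big).$$

For integers $j\ge1$ with $j\kappa<|X|$, define $t_j$ by $R(t_j)=j\kappa$. Let $u\ge0$. By Markov's inequality, with probability at least $1-e^{-u}$ we have $G(t_j)\le2N\kappa(15j+u)$ for all these $j$. Take $j=\lceil R(v^*)/\kappa\rceil$. Either $t_j\ge v^*$, or $j\kappa\ge|X|$ and the bound $2N|X|$ applies. In both cases the number of calls is at most

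$$N+2N\big(15R(v^*)+15\kappa+\kappa u\big).$$

Integrating the tail bounds the expectation by $N(1+30\rho+32\kappa)\le33N(\rho+\kappa)$.

For the scheme of [1], let $B_i(t)=|\{x:f_i(x)\le t\}|$. A scenario never returns the same solution twice. So if iteration $1+\max_iB_i(v^*)$ is reached, all its subproblem values exceed $v^*$. An optimal solution must then have been evaluated and excluded, and the scheme stops. Lemma 1 gives $\mathbb E\exp(B_i(t_j)/\kappa)\le e^{2j}$. Hence, with probability at least $1-e^{-u}$, we have $B_i(t_j)\le\kappa(3j+\ln N+u)$ for all $i$ and $j$. Choosing $j$ as before gives $\mathbb E\max_iB_i(v^*)\le3\rho+\kappa(4+\ln N)$. □

## 3 Optimality of zero multipliers

Algorithm 1 uses very little of the freedom in (2). This leads to the following question:

> How many calls can be saved by choosing the penalties as well as possible?

A bound on the length of an optimality certificate cannot settle this. With $\bar f=\frac1N\sum_if_i$, the $N$ penalties $\pi_i=\bar f-f_i$ always certify $v^*$ [14]. We have to show that good penalties take many calls to learn.

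Suppose a method has made calls $(i_q,\pi_q)$ and received solutions $x_q$. The answers imply the bounds

$$f_i(x)\ge\underline f_i(x):=\max_{q:\,i_q=i}\{f_i(x_q)+\pi_q(x_q)-\pi_q(x)\},\qquad v^*\ge\underline v:=\min_{x\in X}\frac1N\sum_i\underline f_i(x),$$

where an empty maximum is $-\infty$. We will show that reaching $\underline v\ge t$ with few calls is exponentially unlikely.

For a fixed set of returned costs, Lemma 1 shows that the remaining costs are unlikely to satisfy strong lower bounds. A union bound over the possible sets would lose a factor of up to $\ln(N|X|)$ in the number of calls. We avoid this loss by adapting the random sampling argument of Clarkson and Shor [7].

Fix a deterministic method. Regard the costs as a table with entries $\alpha=(i,x)$ in $I=\{1,\dots,N\}\times X$, and standardize them as $W_\alpha=(f_i(x)-\mu_x)/\sigma_x$. The covariance matrix of $W$ is positive definite and has largest eigenvalue $\kappa$.

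For $J\subseteq I$, let $W^J$ be the table in which all entries outside $J$ are replaced by $+\infty$. We may run the method on such a table. A run is *complete* if it stops and all its calls have finite optimal values. Induction over the calls gives the following property.

> (S) Suppose a complete run returns exactly the entries in $Q$. Then the run is the same on any table that agrees with the original on $Q$ and lies strictly above the final bounds $\underline f$ outside $Q$.

Indeed, in each call the entries of $Q$ compare as before, and no other entry attains the minimum.

Call $Q$ a *basis* if the run on $W^Q$ is complete and returns exactly the entries in $Q$. Denote this event by $\mathcal B_Q$. On $\mathcal B_Q$, let $\ell^Q_\alpha=(\underline f_i(x)-\mu_x)/\sigma_x$ be the final bounds of that run, and put

$$V_Q=|\{\alpha\notin Q:\ W_\alpha\le\ell^Q_\alpha\}|.$$

Both $\mathcal B_Q$ and $\ell^Q$ depend only on $W_Q=(W_\alpha)_{\alpha\in Q}$. If the actual run stops and returns the set $Q$, then by (S) it coincides with the run on $W^Q$. So $Q$ is a basis and $W\ge\ell^Q$. Moreover $V_Q=0$ almost surely, since for each fixed $Q$ the other entries have a density given $W_Q$.

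For fixed $Q$, write $W=s+r$, where $s=\mathbb E[W\mid W_Q]$. The normal vector $r$ is independent of $W_Q$. Its variances $\tau_\alpha^2$ vanish on $Q$ and lie in $(0,1]$ outside $Q$. The covariance matrices of $s$ and $r$ have eigenvalues at most $\kappa$, and that of $s$ has rank $|Q|$. Taking its trace gives

$$\sum_{\alpha\in I}(1-\tau_\alpha^2)\le\kappa|Q|.\tag{5}$$

Let $H(z)=-\ln(1-\Phi(z))$, with $H(-\infty)=0$. We use the standard facts $\Phi\le H$, $0<H''<1$, and $H(v)\ge\ln2+v^2/2$ for $v\ge0$. Integrating $2H'H''\le2H'$ also gives $(H')^2\le2H$. On $\mathcal B_Q$ define

$$\Lambda_Q=\sum_{\alpha\notin Q}\tau_\alpha^2\,H\Big(\frac{\ell^Q_\alpha-s_\alpha}{\tau_\alpha}\Big).$$

The proof rests on two lemmas.

**Lemma 2** *On $\mathcal B_Q$ we have $\Pr[V_Q=0\mid W_Q]\le e^{-\Lambda_Q/\kappa}$. Moreover, for every $k\ge0$,*

$$\sum_{|Q|\le k}\mathbb E\big[\mathbf 1_{\mathcal B_Q}\,e^{-\Lambda_Q/(2\kappa)}\big]\le(5\kappa)^k.$$

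Proof: The first claim is Lemma 1 for the variables $r_\alpha$, $\alpha\notin Q$, with exponents $\kappa/\tau_\alpha^2$ and the indicators of $r_\alpha>\ell^Q_\alpha-s_\alpha$.

For the second, fix $W$ and include each entry in a random set $J$ independently with probability $\theta$. For a basis $Q$, consider the event that $J$ contains $Q$ and none of the entries counted by $V_Q$. On this event, by (S), the run on $W^J$ returns exactly $Q$. These events are therefore disjoint for different bases, and

$$\sum_Q\mathbf 1_{\mathcal B_Q}\,\theta^{|Q|}(1-\theta)^{V_Q}\le1.\tag{6}$$

Since $\Phi\le\min\{1,H\}$, inequality (5) gives

$$\mathbb E[V_Q\mid W_Q]=\sum_{\alpha\notin Q}\Phi\Big(\frac{\ell^Q_\alpha-s_\alpha}{\tau_\alpha}\Big)\le\Lambda_Q+\kappa|Q|.$$

Choose $\theta=1-e^{-1/(2\kappa)}\ge1/(3\kappa)$. By Jensen's inequality and $3\sqrt e<5$,

$$\theta^{|Q|}\,\mathbb E[(1-\theta)^{V_Q}\mid W_Q]\ge(5\kappa)^{-|Q|}e^{-\Lambda_Q/(2\kappa)}.$$

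Taking expectations in (6) completes the proof. □

**Lemma 3** *For $z\le0$, $0<\tau\le1$ and $u\in\mathbb R$,*

$$\tau^2H(u/\tau)\ge H(z)+H'(z)(u-z)-3(1-\tau^2).$$

*For $\tau=u=0$ the right-hand side is negative.*

Proof: Write the tangent to $H$ at $z$ as $v\mapsto c+bv$. By convexity, $c\le H(0)=\ln2$ and $0<b\le H'(0)<1$. The right-hand side equals $c+bu-3(1-\tau^2)$, which proves the last claim. If $u\le2$, then

$$\tau^2H(u/\tau)\ge\tau^2c+\tau bu\ge c+bu-(1-\tau^2)-2(1-\tau),$$

and $1-\tau\le1-\tau^2$. If $u>2$, then

$$\tau^2H(u/\tau)\ge\tau^2\ln2+u^2/2\ge c+bu-(1-\tau^2).\qquad\square$$

**Proposition 2** *In the normal model, for any method, any $t\in\mathbb R$ and any $k\ge0$,*

$$\Pr[\text{the method stops within }k\text{ calls with }\underline v\ge t]\ \le\ 2\,(23\kappa)^k\exp\Big(-\frac{NR(t)}{48\kappa}\Big).$$

Proof: By conditioning on its random choices, we may take the method to be deterministic. For $\alpha=(i,x)$ put

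$$z_\alpha=\min\{0,(t-\mu_x)/\sigma_x\},\qquad b_\alpha=H'(z_\alpha),\qquad M=\sum_{\alpha\in I}H(z_\alpha).$$

These quantities are deterministic. They satisfy $M\ge(\ln2)NR(t)\ge\frac23NR(t)$ and $\|b\|^2\le2M$. Hence $b^\top W$ is centered normal with variance at most $2\kappa M$, and so is $b^\top r$ for each fixed $Q$. In particular,

$$\Pr[b^\top W>3M/8]\le e^{-M/(32\kappa)}.\tag{7}$$

Suppose the run returns $Q$ and ends with $\underline v\ge t$. Then $\ell^Q$ is finite, and $\sum_i(\ell^Q_{(i,x)}-z_{(i,x)})\ge0$ for every $x$. Since $b_{(i,x)}$ is positive and does not depend on $i$, we get $b^\top(\ell^Q-z)\ge0$. Apart from the event in (7) and a null set, the event in the proposition is therefore covered by the events

$$\mathcal A_Q=\mathcal B_Q\cap\{\ell^Q\text{ finite},\ b^\top(\ell^Q-z)\ge0,\ V_Q=0,\ b^\top W\le3M/8\},\qquad|Q|\le k.$$

Fix $Q$, and fix a value of $W_Q$ for which $\mathcal B_Q$ and the two conditions on $\ell^Q$ hold. Apply Lemma 3 to each entry with $u=\ell^Q_\alpha-s_\alpha$, noting that $u=\tau_\alpha=0$ on $Q$. Summing and using (5) gives

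$$\Lambda_Q\ge M+b^\top(\ell^Q-s-z)-3\kappa|Q|\ge M-b^\top s-3\kappa k.$$

If $b^\top s\le7M/8$, then Lemma 2 gives $\Pr[\mathcal A_Q\mid W_Q]\le e^{3k-M/(8\kappa)}$. Otherwise $\mathcal A_Q$ requires $b^\top r<-M/2$, which has probability at most $e^{-M/(16\kappa)}$.

In both cases the conditional probability is at most $e^{3k-M/(16\kappa)}$. By Lemma 2 it is also at most $e^{-\Lambda_Q/\kappa}$. The geometric mean of these two bounds gives

$$\Pr[\mathcal A_Q\mid W_Q]\le\mathbf 1_{\mathcal B_Q}\,e^{-\Lambda_Q/(2\kappa)}\,e^{3k/2-M/(32\kappa)}.$$

For all other values of $W_Q$ the left-hand side is zero. By Lemma 2 and $5e^{3/2}<23$,

$$\sum_{|Q|\le k}\Pr[\mathcal A_Q]\le(23\kappa)^ke^{-M/(32\kappa)}.$$

Adding (7) proves the result. □

**Proposition 3** *In the normal model, every exact method satisfies (3). Consequently, the expected number of calls of Algorithm 1 is at most $6400\,\kappa\ln(23\kappa)$ times that of any exact method.*

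Proof: Again we may take the method to be deterministic. We first show that it ends with $\underline v=v^*$ almost surely. Otherwise there is a set $Q$ such that, with positive probability, $Q$ is a basis and the run on $W^Q$ reports a value $\hat v$ larger than its bound $\underline v$. Fix such a $W_Q$. Consider the values of the other entries that lie strictly above their bounds and give an optimal value below $\hat v$. They form a nonempty open set, which has positive conditional probability because $\Sigma$ is nonsingular. By (S) the method still reports $\hat v$ on this set, contradicting exactness.

In particular $\underline v$ is finite, so every scenario is called and $T\ge N$. Put $\gamma=\ln(23\kappa)$ and $Y=NR(v^*)/(48\kappa)$. For $0<y<N|X|/(48\kappa)$, apply Proposition 2 with $NR(t)=48\kappa y$ and $k=y/(2\gamma)$. This gives

$$\Pr[2\gamma T\le y\le Y]\le2e^{-y/2}.$$

For larger $y$ the event is empty. Integrating over $y$ yields $\mathbb E(Y-2\gamma T)_+\le4$. Since $\gamma>3$ and $T\ge1$,

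$$\frac{N\rho}{48\kappa}\le2\gamma\,\mathbb E[T]+4\le4\gamma\,\mathbb E[T].$$

This proves (3). The last claim follows from Proposition 1, because $33N(\rho+\kappa)\le33\kappa(192\gamma+1)\,\mathbb E[T]$. □

A few remarks on the scope of these results are in order. Proposition 2 holds at every level $t$, so it also limits the bounds available to methods that stop with a positive gap. Requiring the value $v^*$ in addition to an optimal solution costs at most $N$ further calls. For bounded $\kappa$, any exact method making at most $N$ calls per round needs $\Omega(1+\rho)$ rounds in expectation. The unmodified scheme of [1] uses $O(1+\rho+\ln N)$ rounds of subproblems, so little can be saved outside its evaluation step.

The lower bound also applies to perturbations of an arbitrary instance. Let $f_i=c_i+\eta_i$, where the functions $c_i:X\to\mathbb R$ are deterministic and the $\eta_i$ are iid $N(0,\Sigma)$. Put $\mu=\frac1N\sum_ic_i$. A call to $f_i$ with penalty $\pi$ is a call to $\mu+\eta_i$ with penalty $\pi+c_i-\mu$, and the two problems have the same objective function. Hence (3) holds with this $\mu$.

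We make no claim about methods that may err, that combine several scenarios in one subproblem, or that use other information such as second-stage dual solutions. When the costs are strongly correlated, $\kappa$ can be of order $|X|$, and then (3) says little.

## 4 Examples

The first two examples have independent costs, so they belong to the normal model of [1] and have $\kappa=1$. The third has large $\kappa$.

### 4.1 Instances that require enumeration

Let $X=\{0,1\}^n$. Let the cost of $x=0$ have mean $-1$ and variance $n$, and let all other costs be standard normal. Suppose $n\to\infty$ and $N/n\to\infty$. The sample average at $0$ tends to $-1$ in probability. All other averages exceed $-1/2$ with probability at least $1-2^ne^{-N/8}$.

In a single scenario, all other costs exceed $-2\sqrt n$ with probability at least $1-2^ne^{-2n}\ge1/2$. So $0$ solves that scenario with probability at least $\Phi(-2)/2$. Therefore, with probability tending to one, the first iteration of [1] finds the optimal solution.

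However, $\rho\ge(1-o(1))(2^n-1)\Phi(-2)$. By (3), every exact method needs $\Omega(N2^n)$ calls in expectation, which is the order of evaluating every solution in every scenario.

### 4.2 Instances on which lazy evaluation saves a factor of order $N$

Take $N^2$ solutions with standard normal costs, and one more solution with variance one and mean $-\Delta$, where $\Phi(-\Delta)=1/N$. Let $N\to\infty$. Since $\Delta=O(\sqrt{\ln N})$, we have $\Phi(-\Delta+\delta)=(1+o(1))/N$ uniformly for $|\delta|\le N^{-1/4}$. Bounding $v^*$ by the sample average of the special solution gives

$$\rho\le1+N^2\,\Phi\big(-\Delta/\sqrt{1+1/N}\big)=O(N).$$

So Algorithm 1 makes $O(N^2)$ calls in expectation.

With probability tending to one, $v^*\ge-\Delta-N^{-1/4}$. When the scheme of [1] with zero multipliers stops, its subproblem values $v_i$ average at least $v^*$. The cost vector of each unevaluated solution lies in the orthant $\{y\in\mathbb R^N:y_i\ge v_i\ \forall i\}$. By convexity of $H$, the standard normal measure of this orthant is

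$$e^{-\sum_iH(v_i)}\le e^{-NH(v^*)}\le e^{-1}+o(1).$$

Rounding each $\Phi(v_i)$ down to a multiple of $N^{-2}$ adds at most $1/N$ to the measure and leaves at most $(N^2+1)^N$ possible orthants. By Hoeffding's inequality, except with probability $(N^2+1)^Ne^{-N^2/50}=o(1)$, the fraction of the $N^2$ standard normal cost vectors in each of these orthants exceeds its measure by at most $0.1$. Thus, with probability tending to one, the scheme evaluates at least half of these solutions and makes at least $N^3/2$ calls.

### 4.3 Instances on which penalties save a factor of order $\kappa\ln\kappa$

Near copies of a solution account for a factor $\kappa$. To gain the logarithm as well, we add expensive solutions whose subproblem reveals about $\ln\kappa$ bits of useful information in one call.

**Proposition 4** *There are an absolute constant $c>0$ and nonsingular normal models with arbitrarily large $\kappa$ such that the following holds for all sufficiently large $N$. Some exact method makes at most $4N$ calls in expectation, while $\rho\ge c\kappa\ln\kappa$ and Algorithm 1 makes at least $cN\kappa\ln\kappa$ calls in expectation.*

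Proof: Fix $d\ge1$, and put $m=32^d$ and $A=\{a\in\mathbb Z^d:\|a\|_1\le3d\}$. Then $|A|\le2^d\binom{4d}{d}\le m$. Let $X$ consist of binary encodings of a solution $x_0$, the pairs $(j,l)$ with $1\le j\le d$ and $1\le l\le m$, and the vectors $a\in A$. With $Z$ standard normal in $\mathbb R^d$, the costs in a scenario are

$$f(x_0)=0,\qquad f(j,l)=2+Z_j,\qquad f(a)=6d^2-a^\top Z,$$

each with independent $N(0,\epsilon^2)$ noise added, where $0<\epsilon\le1$.

The correlation matrix of the pairs is block diagonal with blocks of size $m$, and its largest eigenvalue lies in $[m/2,m]$. That of $A$ has largest eigenvalue at most $m$, and the cost of $x_0$ is independent of the rest. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $m/2\le\kappa\le2m$, and $dm=\Theta(\kappa\ln\kappa)$.

The method makes three calls in each scenario:

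1. Evaluate $x_0$.
2. Minimize $f(a)+\|a\|_2^2/2$ over $A$, obtaining a solution $\hat a$ and a value $\omega$.
3. Minimize $f(j,l)-\hat a_j$ over the pairs, obtaining a value $\omega'$.

These give the bounds $\underline f(a)=\omega-\|a\|_2^2/2$ and $\underline f(j,l)=\omega'+\hat a_j$. If the sample average of each bound is at least the sample average cost of $x_0$, the method returns $x_0$. Otherwise it evaluates the whole table. The method is clearly exact.

We claim that all these bounds have positive expectation for small $\epsilon$. First let $\epsilon=0$. Then $\omega\ge6d^2-\|Z\|_2^2/2$, so

$$\mathbb E[\underline f(a)]\ge6d^2-d/2-9d^2/2>0.$$

Also, $\hat a$ is the almost surely unique point of $A$ nearest to $Z$, and $\mathbb E[\hat a]=0$ by symmetry. If $\|Z\|_1\le5d/2$, then the rounding of $Z$ belongs to $A$, and $\|Z-\hat a\|_\infty\le1/2$. By Chebyshev's inequality, $\|Z\|_1>5d/2$ has probability at most $4/(9d)$. In that case we still have $\|Z-\hat a\|_\infty\le\|Z\|_2$, because $0\in A$. The Cauchy–Schwarz inequality now gives

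$$\mathbb E[\underline f(j,l)]\ge2-\mathbb E\|Z-\hat a\|_\infty\ge2-\tfrac12-\tfrac23>0.$$

By dominated convergence, the claim holds for some $\epsilon>0$, which we now fix.

Let $N\to\infty$. By the law of large numbers, the probability of evaluating the whole table tends to zero. So the method makes $(3+o(1))N$ calls in expectation.

On the other hand, $v^*\to0$ almost surely, so $\rho\to R(0)\ge dm\,\Phi(-2)$. When Algorithm 1 stops, all $v_i\ge v^*$. Every entry below $v^*$ has therefore been returned by a separate call. Almost surely there are $(R(0)+o(1))N$ such entries, and Fatou's lemma completes the proof. □

Thus the order $\kappa\ln\kappa$ cannot be reduced, either in (3) or in the ratio of Proposition 3. If the type of a solution, the index $j$ and each coordinate of $a$ are encoded by unit vectors, the three calls above need only linear penalties and variable fixing.
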